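# IDENTIFICATION BY PARSIMONY IN REGULARIZED LATENT CLASS ANALYSIS

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized latent class analysis tries to learn a diagnostic classification model from responses alone, by favoring items with few distinct response probabilities. Its theory assumes that the unrestricted latent class model is already identifiable, which fails whenever two classes differ on only two items. We prove that the preference for few distinct probabilities is itself a source of identification. Consider the saturated diagnostic model with $K$ attributes and at most $s$ attributes per item, where $2^{K-s}>(K+1)(2^s+1)$. For almost all parameter values, it is the unique most parsimonious latent class representation of its response distribution if and only if every nonempty set of attributes is measured by more items than it has members. The same condition is necessary when the $Q$-matrix is known, and it can hold with $K+1$ items. A companion theorem covers arbitrary item rules and attribute hierarchies. In both settings the regularized estimator recovers the number of classes and the partially merged pattern. For designs with one anchor item per attribute, we also give a finite-sample bound.

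Key words: diagnostic classification models, latent class analysis, identifiability, $Q$-matrix, regularization

## 1. Introduction

A diagnostic classification model explains item responses through a small number of discrete attributes. To use one, an analyst must supply the number of attributes, a $Q$-matrix linking them to the items, and a rule by which they combine. Each of these may be wrong, so it is natural to ask when the data can supply them instead.

Chen, Li, Liu and Ying (2017) proposed to do this by regularization. An item usually has the same response probability in many latent classes, a feature they call the partially merged pattern. Their estimator penalizes distinct probabilities in an exploratory latent class model, and the diagnostic structure is then read from the fitted pattern. They proved consistency when the number of classes is known and the *unrestricted* model is identifiable with nonsingular Fisher information. The refinement procedure of Xu *et al.* (2026) likewise starts from a root-$N$ consistent unrestricted estimator. In both theories the likelihood identifies the model, and the penalty only detects ties.

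Identifiability results with an unknown $Q$-matrix and general item rules have a similar character. Those known to us rest on Kruskal's (1977) theorem, as used by Allman *et al.* (2009), or on related matrix arguments. Examples are Xu and Shang (2018), Chen, Culpepper and Liang (2020), Gu and Xu (2021) and Zhang *et al.* (2026); Bowers and Culpepper (2024) treat general merged patterns. For $K$ binary attributes and binary items, this route needs two disjoint sets of at least $K$ items, each able to distinguish all profiles, and further items besides. Gu and Xu (2021) also showed that three items per attribute are necessary if denser $Q$-matrices are admitted as competitors.

Fewer items suffice when the competitors are confined to a special family. This is known for the DINA and related Boolean models (Gu and Xu, 2021; Gu, 2023; Lin and Xu, 2026) and for items measuring one attribute each (Gu, 2025). Gu (2023, 2025) found that dependence among attributes can replace a third item, and our results draw on the same source of information.

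In this paper the competitors are all latent class models that are at least as parsimonious as the truth. They may have any number of classes and need not come from attributes. Our main result is Theorem 4. For sparse $Q$-matrices with enough attributes, it shows that parsimony generically identifies the saturated model exactly when

$$\text{every nonempty set of } k \text{ attributes is measured by at least } k+1 \text{ items.} \tag{1}$$

Without (1), the parameters are not locally identifiable even if $Q$ is given. In this range, therefore, exploratory analysis demands no more of a test design than confirmatory analysis does. The result applies to tests with fewer than $2K$ items. Such tests occur in practice: Lee *et al.* (2011) use 25 items for 15 attributes.

The reason for the result is that a response probability shared by many classes is hard to move. Moving it imposes many linear constraints on the class proportions, and a parsimonious competitor has too few item parameters to meet them.

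Section 2 sets up the problem. Section 3 gives two general identification theorems and their consequence for estimation. Section 4 applies them to diagnostic models, and Section 5 discusses their limits. Proofs are in the appendix.

## 2. Parsimonious Latent Class Models

### 2.1. Latent Class Models and Merged Patterns

There are $N$ independent subjects, $J$ binary items and $M$ latent classes. Class $m$ has proportion $\pi_m$ and answers item $j$ positively with probability $c_{j,m}$. Write $\mathbf c_j=(c_{j,1},\dots,c_{j,M})$.

For $\mathbf b\in[0,1]^J$, let $t(\mathbf b)\in\mathbb R^{2^J}$ have entries $\prod_j b_j^{r_j}(1-b_j)^{1-r_j}$, indexed by $\mathbf r\in\{0,1\}^J$. Let $T=T(\mathbf c)$ be the matrix whose $m$th column is $t(c_{1,m},\dots,c_{J,m})$. The response distribution is

$$P=T\boldsymbol\pi ,$$

and we call $(\mathbf c,\boldsymbol\pi)$ a *representation* of $P$. We write $U$ for the column space of $T$. The matrices $T_A$ and $T_{-j}$ are formed in the same way from the items in $A$ and from all items except $j$.

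The distinct entries of $\mathbf c_j$ are the *levels* of item $j$, and $L_j$ is their number. The classes sharing a level $\gamma$ form a *block*, of size $n_j(\gamma)$. The $J$ partitions into blocks form the *pattern*. We put

$$d=\dim(\mathbf c)=\sum_j L_j .$$

True models have $0<c_{j,m}<1$ and $\pi_m>0$. Competitors may have boundary values and repeated classes. "Almost every" refers to Lebesgue measure on the levels or on the simplex of proportions.

### 2.2. Identification by Parsimony

For $w\in\{1,2\}$, the *cost* of a representation is

$$C_w=M+w\dim(\mathbf c).$$

Thus $C_1-1$ is the parameter count of Chen *et al.* (2017).

**Definition 1.** A model is *$w$-identified* if every representation of its response distribution with no greater cost $C_w$ is a relabeling of it. It is *regular* if the map from the levels and $\boldsymbol\pi\in\mathbb R^M$ to $T\boldsymbol\pi$, with the pattern held fixed, has injective derivative there.

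*Remark 1.* Suppose two classes differ on exactly two items. Multiply their deviations from the pair's weighted mean by $\tau$ on the first item and by $1/\tau$ on the second. The pair's means and covariance are unchanged, and hence so is $P$. Conditions A2 and A3 of Chen *et al.* (2017) therefore fail. This deformation creates new levels, however, and Definition 1 charges for them.

### 2.3. The Regularized Estimator

Let $l$ be the log-likelihood and let $c_{j,(m)}$ denote the order statistics of $\mathbf c_j$. The estimator of Chen *et al.* (2017) maximizes

$$l(\mathbf c,\boldsymbol\pi)-N\sum_{j=1}^J\sum_{m=1}^{M-1}p_\lambda\big(c_{j,(m+1)}-c_{j,(m)}\big). \tag{2}$$

Here $p_\lambda$ is the SCAD penalty of Fan and Li (2001), with fixed $a>2$. It is continuous and nondecreasing, equals $\lambda x$ on $[0,\lambda]$, and equals $(a+1)\lambda^2/2$ for $x\ge a\lambda$. We maximize over the whole closed parameter space.

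The pair $(\lambda,M)$ is chosen by minimizing

$$-2l+a_N\{w\dim(\hat{\mathbf c})+M-1\} \tag{3}$$

over the fitted models. For $w=1$ this is their generalized information criterion.

## 3. Theoretical Properties

The first theorem concerns a pattern that satisfies the following conditions.

**C1** There is a nonempty set $\mathcal J$ of items with this property. For each $j\in\mathcal J$, some $A_j\subseteq\mathcal J\setminus\{j\}$ has $\operatorname{rank}T_{A_j}(\mathbf c)=M$ for at least one $\mathbf c$ that is constant on blocks.

**C2** For $j\in\mathcal J$, each block of item $j$ contains more than $\sum_{i\in A_j\cup\{j\}}(L_i+1)$ classes.

**C3** No block of any item consists of a single class.

**Theorem 1.** *Under C1–C3, almost every model with the given pattern is regular and 1-identified.*

See Appendix A for the proof.

*Remark 2.* The sets $A_j$ may overlap almost completely, whereas Kruskal's theorem is applied to disjoint sets of items. A condition like C3 cannot be avoided. A class that alone occupies an intermediate level can be split between the two neighboring levels without changing $P$ or $C_1$. Item 3 in Table 5 of Chen *et al.* (2017) has such a level, so their five-class fit ties exactly with a six-class model.

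Two classes that differ on only one item can be fused without increasing $C_1$. Such pairs occur in the DINA model whenever an attribute has exactly one item measuring it alone. Taking $w=2$ removes this tie, and it also lets us dispense with generic item parameters.

Define the *excess* of a level by

$$e_j(\gamma)=n_j(\gamma)-(M-\operatorname{rank}T_{-j}),$$

and order the $d$ excesses as $e_{(1)}\le\dots\le e_{(d)}$. Consider two conditions on $\mathbf c$.

**D1** $T$ has rank $M$. If each $b_j$ is a level of item $j$ and $t(\mathbf b)\in U$, then $\mathbf b$ is one of the classes.

**D2** $e_{(i)}>2i$ for $i=1,\dots,d$.

**Theorem 2.** *Let $\mathbf c$ satisfy D1 and D2. For almost every $\boldsymbol\pi$, the model $(\mathbf c,\boldsymbol\pi)$ is regular and 2-identified.*

See Appendix B for the proof. The next theorem shows that the estimator needs nothing beyond these conclusions.

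**Theorem 3.** *Let the true model have $M^0$ classes and be regular and $w$-identified. Suppose $\lambda_N\to0$ and $\sqrt N\lambda_N\to\infty$. The following statements hold up to relabeling.*

*(i) The maximizer of (2) at $(\lambda_N,M^0)$ has the true pattern, with its levels in the true order, with probability tending to one. It is root-$N$ consistent and has the limiting normal distribution of the maximum likelihood estimator with known pattern.*

*(ii) Suppose $a_N\to\infty$ and $a_N/N\to0$. Minimize (3) over any finite set of pairs containing $(\lambda_N,M^0)$, which may grow with $N$. The selected model is consistent, and it has $M^0$ classes and the true pattern with probability tending to one.*

See Appendix C for the proof.

## 4. An Application to Diagnostic Classification Models

### 4.1. Saturated Models

Let the classes be the profiles $\boldsymbol\alpha\in\{0,1\}^K$. In the saturated model (Henson *et al.*, 2009; de la Torre, 2011), $c_{j,\boldsymbol\alpha}$ is a free function of the attributes $k$ with $q_{jk}=1$. An item *measures* a set of attributes if it requires at least one of them.

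**Theorem 4.** *Suppose each row of $Q$ has at most $s$ ones and*

$$2^{K-s}>(K+1)(2^s+1). \tag{4}$$

*For any number of items, the following are equivalent.*

*(a) Condition (1) holds.*

*(b) Almost every saturated model with this $Q$ is regular and 1-identified.*

*(c) With $Q$ known, the parameters are locally identifiable on a set of positive measure.*

*When these hold, the identified pattern determines $K$ and determines $Q$ up to the order of its columns.*

See Appendix D for the proof. For $s\le5$, inequality (4) holds whenever $K\ge2s+4$. By Theorem 3, the procedure of Chen *et al.* (2017) then recovers $K$ and $Q$ with either of their information criteria.

*A chain design.* Let item 1 measure attribute 1, let item $K+1$ measure attribute $K$, and let every other item $j$ measure attributes $j-1$ and $j$. Condition (1) holds. For $K=8$ there are nine items and 256 classes. The unrestricted model has 2559 parameters for a table of 512 cells, and it can reproduce every response distribution. Nevertheless, the most parsimonious representation is generically unique and equals the true one.

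Single-attribute items are not needed. A cycle of $K$ two-attribute items, together with one further two-attribute item, also satisfies (1).

### 4.2. Arbitrary Item Rules and Attribute Hierarchies

Now let the classes be any set $\mathcal A\subseteq\{0,1\}^K$ on which each attribute takes both values. Call the model *anchored* if, for each $k\le K$, item $k$ depends on $\alpha_k$ alone and has two levels. The remaining items are arbitrary functions of the profile. Hierarchies correspond to particular sets $\mathcal A$, as do ordered polytomous attributes coded by thresholds.

Two profiles in $\mathcal A$ are *$k$-twins* if their response probabilities differ on the anchor item $k$ only.

**Theorem 5.** *Every anchored model satisfies D1. For a non-anchor item, the excess of a level is its block size. For anchor $k$, it is the number of profiles in the block that have no $k$-twin. If an excess is zero, the model is not locally identifiable even with its pattern known.*

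*In particular, let $\mathcal A=\{0,1\}^K$, let each item depend on at most $s$ attributes, and suppose $2^{K-s}>2d$. Then the model is regular and 2-identified for almost every $\boldsymbol\pi$ if and only if every attribute affects some non-anchor item.*

See Appendix D for the proof. The statement holds for every value of the item parameters, so conjunctive, disjunctive and additive items may be mixed freely.

If all items are nondecreasing in $\boldsymbol\alpha$, the anchors make the itemwise order of the classes equal to the order of the profiles. The only order automorphisms of $\{0,1\}^K$ are permutations of coordinates. On the full cube, the attributes, $Q$ and each item's rule are therefore recovered up to such a permutation.

*The binary skills model.* Taking $K=J$ gives Haertel's (1989) model. Zero excess is then the forward or backward gradedness known to prevent identification (Spoto *et al.*, 2012). Theorem 2 supplies a partial converse. If every excess exceeds $4J$, then both the parameters and the set of classes are identified for almost every $\boldsymbol\pi$.

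This linear threshold has the right order. Split $J=2b+1$ items into groups of sizes $b\ge2$ and $b+1$. Take one class for each pair $(i,j)$ from opposite groups, high on these two items and low elsewhere. Every excess is at least $b$.

The $b\times(b+1)$ matrix $(\pi_{ij})$ annihilates some $v\neq0$. For each item $j$ of the second group, add $\tau v_j$ times its low probability vector to its high probability vector. The added terms cancel because $\sum_j\pi_{ij}v_j=0$. After renormalizing, small values of $\tau$ give a continuum of representations with the same pattern.

### 4.3. Sample Size

Generic uniqueness could in principle hold by an extremely small margin. For anchored designs with bounded $s$, fixed gaps between levels and $J=O(K)$, the margin is polynomial in $1/M$. Below, $\|\cdot\|$ is the Euclidean norm.

**Theorem 6.** *Consider an anchored model on $\{0,1\}^K$ in which every attribute affects a non-anchor item and each item depends on at most $s$ attributes. Suppose that distinct levels of an item differ by at least $\Delta$ and that $2^{K-s}\ge16d$. For a sufficiently large absolute constant $C$, put*

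$$\varepsilon=\exp\{-C2^s(d+K\log(1/\Delta))\}.$$

*The following holds for all $\boldsymbol\pi$ outside a fraction $3/M$ of the simplex. Every $M$-class model with at most $d$ levels whose distribution $P'$ satisfies $\|P'-P\|\le\varepsilon$ has, after relabeling, the true pattern and levels within $2\varepsilon^{1/4}$ of the true ones.*

See Appendix E for the proof. The empirical distribution $\hat f$ satisfies $E\|\hat f-P\|^2\le1/N$. Choose, among the $M$-class models within $\varepsilon/2$ of $\hat f$, one with the fewest levels. It has the true pattern with probability at least $1-4/(N\varepsilon^2)$.

*Remark 3.* A power of $M$ is necessary for estimating the levels. When $\boldsymbol\pi$ is uniform on the simplex, the subjects' profiles follow a Pólya urn. Their law is within total variation $N^2/M$ of independent uniform sampling. Give each attribute two items of its own, with levels $1/2\pm u$ and $1/2\pm v$. Under uniform sampling, the response distribution depends only on $uv$. Hence $u$ cannot be estimated consistently when $N=o(\sqrt M)$.

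## 5. Discussion and Summary

Merging response probabilities can identify a latent class model that the likelihood alone leaves undetermined. For sparse saturated models with enough attributes, the exact requirement is condition (1), whether or not $Q$ is known.

The results have three limits. First, the attribute distribution must be generic. Remark 3 shows that independent attributes can be exceptional, and we do not treat low-dimensional families of attribute distributions. Second, some size condition is needed in Theorem 4, since parameter counting forces $d\le2^K$ when $J=K+1$, but we do not claim that (4) is the weakest one. Third, the estimation results concern global optimizers, and they do not guarantee that an EM algorithm finds one.

## References

Allman, E. S., Matias, C. and Rhodes, J. A. (2009) Identifiability of parameters in latent structure models with many observed variables. *The Annals of Statistics*, **37**.

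Birch, M. W. (1964) A new proof of the Pearson–Fisher theorem. *The Annals of Mathematical Statistics*, **35**.

Bowers, J. and Culpepper, S. (2024) Equivalence set restricted latent class models. *arXiv preprint.*

Chen, Y., Culpepper, S. and Liang, F. (2020) A sparse latent class model for cognitive diagnosis. *Psychometrika*, **85**.

Chen, Y., Li, X., Liu, J. and Ying, Z. (2017) Regularized latent class analysis with application in cognitive diagnosis. *Psychometrika*, **82**.

Chiantini, L. and Ciliberto, C. (2002) Weakly defective varieties. *Transactions of the American Mathematical Society*, **354**.

de la Torre, J. (2011) The generalized DINA model framework. *Psychometrika*, **76**.

Fan, J. and Li, R. (2001) Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, **96**.

Gu, Y. (2023) Generic identifiability of the DINA model and blessing of latent dependence. *Psychometrika*, **88**.

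Gu, Y. (2025) Blessing of dependence: identifiability and geometry of discrete models with multiple binary latent variables. *Bernoulli*, **31**.

Gu, Y. and Xu, G. (2021) Sufficient and necessary conditions for the identifiability of the Q-matrix. *Statistica Sinica*, **31**.

Haertel, E. H. (1989) Using restricted latent class models to map the skill structure of achievement items. *Journal of Educational Measurement*, **26**.

Henson, R. A., Templin, J. L. and Willse, J. T. (2009) Defining a family of cognitive diagnosis models using log-linear models with latent variables. *Psychometrika*, **74**.

Kivva, B., Rajendran, G., Ravikumar, P. and Aragam, B. (2021) Learning latent causal graphs via mixture oracles. *Advances in Neural Information Processing Systems*, **34**.

Kruskal, J. B. (1977) Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, **18**.

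Lee, Y.-S., Park, Y. S. and Taylan, D. (2011) A cognitive diagnostic modeling of attribute mastery in Massachusetts, Minnesota, and the U.S. national sample using the TIMSS 2007. *International Journal of Testing*, **11**.

Lin, M. and Xu, G. (2026) Characterizing identifiability in Boolean factor models. *arXiv:2610.02682.*

Spoto, A., Stefanutti, L. and Vidotto, G. (2012) On the unidentifiability of a certain class of skill multi map based probabilistic knowledge structures. *Journal of Mathematical Psychology*, **56**.

van den Dries, L. (1998) *Tame topology and o-minimal structures.* Cambridge, UK: Cambridge University Press.

Xu, G. (2017) Identifiability of restricted latent class models with binary responses. *The Annals of Statistics*, **45**.

Xu, G. and Shang, Z. (2018) Identifying latent structures in restricted latent class models. *Journal of the American Statistical Association*, **113**.

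Xu, Y., Kaufmann, L., Chen, Y., Kateri, M. and Moustaki, I. (2026) Sparse latent class analysis for dichotomous responses: post-estimation refinement via item-level pseudo-likelihood. *arXiv:2605.19034.*

Zhang, W., Wang, Y. and Gu, Y. (2026) Discrete causal representation learning. *arXiv:2603.25017.*

## Appendix

We use three standard facts about semialgebraic sets (van den Dries, 1998).

**S1** A set defined by polynomial inequalities and real quantifiers is semialgebraic. It is either null or has nonempty interior.

**S2** The union of a semialgebraic family of sets of dimension at most $k$, indexed by a subset of $\mathbb R^r$, has dimension at most $k+r$.

**S3** A semialgebraic family of nonempty sets indexed by an open set has a continuously differentiable selection on some nonempty open subset.

In Appendices A and B the weights are not normalized. The properties at issue are invariant under rescaling $\boldsymbol\pi$, so an exceptional set that is null in the orthant is also null in the simplex.

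Let $\mu_j$ be the linear map that sums out $r_j$. Let $\nu_{j,\gamma}$ multiply by $r_j-\gamma$ and then sum out $r_j$. Then

$$\mu_jT=T_{-j},\qquad \nu_{j,\gamma}T=T_{-j}\operatorname{diag}(\mathbf c_j-\gamma). \tag{5}$$

This device for eliminating a level is due to Xu (2017).

A perturbation $x$ of the levels is a collection of vectors $x_j\in\mathbb R^M$, each constant on the blocks of item $j$. Let $D_x$ be the derivative of $T(\mathbf c)$ in direction $x$. The derivative in Definition 1 is $(x,\mathbf a)\mapsto T\mathbf a+D_x\boldsymbol\pi$. We write $\circ$ for the entrywise product.

### A. Proof of Theorem 1

The following lemma is proved in Appendix F.

**Lemma 1.** *If $x$ is nonzero at level $\gamma$ of item $j$, then $\{\boldsymbol\pi\in\mathbb R^M:D_x\boldsymbol\pi\in U\}$ has codimension at least $e_j(\gamma)$.*

A nonzero polynomial vanishes on a null set. By C1, every $T_{A_j}$ therefore has rank $M$ for almost all levels. Fix such levels. We determine the solutions of

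$$T\mathbf a+D_x\boldsymbol\pi=\rho\,t(\mathbf b),\qquad \rho\in\{0,1\},\quad \mathbf b\in[0,1]^J. \tag{6}$$

*Step 1: for almost every $\boldsymbol\pi$, every solution has $x_j=0$ for all $j\in\mathcal J$.* Fix $j\in\mathcal J$ and sum out the items outside $S=A_j\cup\{j\}$. This gives (6) for the subtest $S$, where the excesses of item $j$ equal its block sizes.

Fix $\rho$ and $(x_S,\mathbf b_S)$ with $x_j\ne0$. By Lemma 1, the set of $\boldsymbol\pi$ admitting a solution is empty, or affine with codimension at least the smallest block size of item $j$. The pair $(x_S,\mathbf b_S)$ has $\sum_{i\in S}(L_i+1)$ coordinates. By C2 and S2, the union of these sets is null.

By S1 and Fubini's theorem, Step 1 holds for almost all levels and weights jointly. Call such parameter values *good*.

*Step 2: the solutions at a good value.* Summing out the items outside $\mathcal J$ gives $T_{\mathcal J}\mathbf a=\rho\,t(\mathbf b_{\mathcal J})$. For $j\notin\mathcal J$, multiplying by $r_j$ before summing gives

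$$T_{\mathcal J}(\mathbf c_j\circ\mathbf a+x_j\circ\boldsymbol\pi)=\rho\,b_j\,t(\mathbf b_{\mathcal J}). \tag{7}$$

The matrix $T_{\mathcal J}$ has rank $M$. If $\rho=0$, we obtain $\mathbf a=0$ and then $x=0$. This proves regularity.

Let $\rho=1$. For $j\in\mathcal J$, apply $\nu_{j,b_j}$ to $T_{\mathcal J}\mathbf a=t(\mathbf b_{\mathcal J})$ and sum out the items outside $A_j$. This gives $T_{A_j}\{(\mathbf c_j-b_j)\circ\mathbf a\}=0$. Hence $a_m\ne0$ only if class $m$ agrees with $\mathbf b$ on all of $\mathcal J$.

The classes are distinct on $\mathcal J$, and the entries of $\mathbf a$ sum to one. Thus $\mathbf a$ is the coordinate vector of a single class $m$. For $j\notin\mathcal J$, equation (7) becomes

$$x_j\circ\boldsymbol\pi=(b_j-c_{j,m})\mathbf a .$$

Since $x_j$ is constant on blocks, C3 forces both sides to vanish. So the only product distributions in the image of the derivative are the true classes.

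*Step 3: competitors.* We compare tangent spaces, as in the study of secant varieties (Chiantini and Ciliberto, 2002). Suppose the set of parameter values that are not 1-identified is not null. There are finitely many patterns with $C_1\le M+d$. By S1 and S3, on some open set there is a differentiable choice of competitor $\theta'(\theta)$, with one fixed pattern, that is not a relabeling of $\theta$.

Write $F$ and $F'$ for the two polynomial parametrizations, so that $F'(\theta'(\theta))=F(\theta)$. Take a good $\theta$ in the open set. By the chain rule, the image of $dF$ lies in that of $dF'$. The former has dimension $M+d$ and the latter has dimension at most $M+d$, so they coincide.

Each column of the competitor's matrix $T'$ is a partial derivative of $F'$ with respect to a weight. By Step 2 it is a true class. Since $T$ has rank $M$ and all $\pi_m>0$, every true class occurs in the competitor, with its true total weight. The competitor thus has $d$ levels, and the cost bound leaves it exactly $M$ classes. It is a relabeling, which is a contradiction. ∎

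### B. Proof of Theorem 2

The following lemma, proved in Appendix F, gives the price of omitting a level.

**Lemma 2.** *Let $T$ have rank $M$. For almost every $\boldsymbol\pi$, the following holds for every representation of $T\boldsymbol\pi$. Let it have $M'$ classes, column space $U'$, and $r'$ levels that are not true levels of their items. Then $\dim(U\cap U')\ge M-r'$. If it omits the true level $\gamma$ of item $j$, then*

$$M'+2r'\ge M+e_j(\gamma).$$

Consider a competitor with $C_2\le M+2d$ that omits $r$ true levels and has $r'$ new ones. It has $d-r+r'$ levels, so

$$M'+2r'\le M+2r .$$

If $r\ge1$, some omitted level has excess at least $e_{(r)}>2r$, contrary to Lemma 2. Hence $r=0$, and

$$M-r'\le\dim(U\cap U')\le M'\le M-2r'.$$

It follows that $r'=0$, $M'=M$ and $U'=U$. By D1 the competitor's classes are the true ones, and linear independence determines the weights.

For regularity, suppose $T\mathbf a+D_x\boldsymbol\pi=0$ with $x$ nonzero at exactly $r\ge1$ levels. Lemma 1 confines $\boldsymbol\pi$ to a subspace of codimension at least $e_{(r)}>r$. By S2, the union over all such $x$ is null. Off that set, $x=0$ and hence $\mathbf a=0$. ∎

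### C. Proof of Theorem 3

Write $\theta=(\mathbf c,\boldsymbol\pi)$, $\lambda=\lambda_N$ and $G(\theta)=N\,\mathrm{KL}(\hat f\,\|\,P_\theta)$. Then $G$ equals $-l$ up to a term free of $\theta$. Pinsker's inequality gives $G(\theta)\ge N\|\hat f-P_\theta\|^2/2$. At the true value, $G(\theta^0)=O_P(1)$. Statements below hold with probability tending to one.

*Part (i).* Put $\omega=(a+1)\lambda^2/2$. For large $N$, the penalty at $\theta^0$ is $N(d-J)\omega$. Comparing $\hat\theta$ with $\theta^0$ gives

$$G(\hat\theta)+N\sum_{\text{gaps}}p_\lambda(\text{gap})\le G(\theta^0)+N(d-J)\omega. \tag{8}$$

Since $\omega\to0$, we have $P_{\hat\theta}\to P_{\theta^0}$ in probability. Since $N\omega\to\infty$, at most $d-J$ gaps exceed $a\lambda$. Closing the other gaps moves $\hat\theta$ by $O(\lambda)$ into the compact set of $M^0$-class models with at most $d$ levels. In that set, only relabelings of $\theta^0$ have distribution $P_{\theta^0}$. Hence $\hat\theta$ is consistent after relabeling.

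The $d-J$ gaps between true blocks now exceed $a\lambda$, and their penalties cancel in (8). Thus $G(\hat\theta)=O_P(1)$, and the values of $p_\lambda$ at the other gaps sum to $O_P(1/N)=o_P(\lambda^2)$. Each of these gaps is therefore below $\lambda$, and their sum $g$ satisfies $N\lambda g=O_P(1)$.

Let $\bar\theta$ average the entries of $\hat{\mathbf c}$ within each true block. Then $\|P_{\bar\theta}-P_{\hat\theta}\|=O(g)$ and $\|\hat f-P_{\bar\theta}\|=O_P(N^{-1/2})$. Using $\log y\le y-1$,

$$G(\bar\theta)-G(\hat\theta)\le N\sum_{\mathbf r}\Big\{\frac{\hat f(\mathbf r)}{P_{\bar\theta}(\mathbf r)}-1\Big\}\{P_{\hat\theta}(\mathbf r)-P_{\bar\theta}(\mathbf r)\}=O_P(\sqrt N)\,g .$$

Passing to $\bar\theta$ lowers the penalty by $N\lambda g$. As $\sqrt N\lambda\to\infty$, optimality forces $g=0$.

So $\hat\theta$ has the true pattern. It is a consistent local maximizer of the likelihood within that pattern, because the penalty is locally constant there. This submodel is a smooth multinomial model with positive cell probabilities and injective derivative. The usual expansion of the score gives the stated normal limit (Birch, 1964).

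*Part (ii).* Criterion (3) equals $2G+a_NC_w$ up to a constant. By part (i), one candidate has $G=O_P(1)$ and the true cost $C_w^0$. Costs are integers, so the selected model has $C_w\le C_w^0$. It also has $G=O_P(a_N)=o_P(N)$.

The models with $C_w\le C_w^0$ form a finite union of compact sets, in which only relabelings of $\theta^0$ have the true distribution. The selected model therefore has $M^0$ classes and is consistent. Near $\theta^0$, distinct true levels remain distinct, and the cost bound permits no further level. The pattern is the true one. ∎

### D. Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Suppose a set of attributes is matched to distinct items that measure them. Fix the other attributes, and form the square matrix $T$ for the matched items and the profiles of the set. Its determinant is a polynomial in the levels. When each matched item has two levels and depends only on its own attribute, the matrix is a Kronecker product of invertible $2\times2$ matrices. The determinant is therefore nonzero for almost all levels.

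Assume (a). After any item $j$ is deleted, every set of $k$ attributes is still measured by at least $k$ items. Hall's marriage theorem gives $K$ matched items $A_j$ not containing $j$. Thus C1 holds with $\mathcal J$ the whole test. Blocks have at least $2^{K-s}$ classes and $L_i\le2^s$, so (4) gives C2 and C3. Theorem 1 yields (b), and (b) implies (c).

Assume (a) fails. If some $k$ attributes are measured by fewer than $k$ items, fix the other attributes. The resulting $2^k$ columns of $T$ lie in a space of dimension less than $2^k$. The weights are then nowhere locally identifiable.

Otherwise Hall's condition holds, and some set of $k\ge1$ attributes is measured by a set $S$ of exactly $k$ items, to which it can be matched. Fix a value of the other attributes. For almost all levels, the corresponding $2^k$ classes have a common factor outside $S$, and their factors on $S$ form a basis of $\mathbb R^{2^k}$. Any small change in the levels of the items in $S$ can be offset by a small change in these $2^k$ weights. Doing so for every value of the other attributes leaves $P$ unchanged. Hence (c) fails.

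Finally, $K=\log_2M$. For a set $S$ of items, the common refinement of their partitions has $2^{K-z(S)}$ cells, where $z(S)$ counts the columns of $Q$ that vanish on $S$. Möbius inversion of $z$ gives the number of columns with each possible support. This counting step follows Kivva *et al.* (2021). ∎

*Proof of Theorem 5.* For anchor $k$, let $E_k$ be the invertible $2\times2$ matrix whose columns are its two probability vectors. Applying $E_k^{-1}$ on every anchor turns the anchor factor of class $\boldsymbol\alpha$ into the coordinate vector indexed by $\boldsymbol\alpha$. Thus $T$ has rank $M$, as does $T_{-j}$ for each non-anchor $j$.

If $\mathbf b$ consists of levels, its anchor factor also becomes a coordinate vector, say the one indexed by $\boldsymbol\beta$. Then $t(\mathbf b)\in U$ forces $\boldsymbol\beta\in\mathcal A$ and forces $t(\mathbf b)$ to be the column of that class. This proves D1.

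After anchor $k$ is deleted, the same transformation separates the columns by the other $K-1$ attributes. Each group contains one or two probability vectors, and two are dependent exactly when they are equal. Hence $M-\operatorname{rank}T_{-k}$ is the number of pairs of $k$-twins. Each pair has one member in each block of item $k$, which gives the formula for the excess.

If an excess is zero, every class in that block has a twin. A small change in the level is then offset by transferring weight within each pair. So the model is not locally identifiable.

On the full cube, a block of a non-anchor item has at least $2^{K-s}$ classes. If attribute $k$ affects a non-anchor item, at least $2^{K-s}$ of the pairs differing only in $\alpha_k$ are not twins. If it affects none, all such pairs are twins. Thus either all excesses exceed $2d$ and Theorem 2 applies, or one excess is zero. ∎

### E. Proof of Theorem 6

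Put $n=2^{K-s}$, $\eta=\varepsilon^{1/4}$ and $B=2^{J/2}\Delta^{-K}$. Every excess is at least $n$. Since $d\ge J>K$, a large $C$ ensures

$$10JM^3B^3\eta<1. \tag{9}$$

The following quantitative form of Lemma 2 is proved in Appendix F.

**Lemma 3.** *Let $\mathbf c'$ have $M$ classes, and suppose some true level is at distance at least $\eta$ from all levels of the same item in $\mathbf c'$. There is an orthogonal projection $\Pi$ of rank $n/2$, depending only on $\mathbf c$ and $\mathbf c'$, such that all probability vectors $\boldsymbol\pi,\boldsymbol\pi'$ with $\|T\boldsymbol\pi-T(\mathbf c')\boldsymbol\pi'\|\le3\varepsilon$ satisfy $\|\Pi\boldsymbol\pi\|\le4\eta$.*

*Step 1: the levels.* Round a competitor's levels down to multiples of $\varepsilon/J$. This changes its distribution by at most $2\varepsilon$ and does not increase the number of levels. There are at most

$$2^d\,(2J/\varepsilon)^d\,2^{dM}$$

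rounded matrices $\mathbf c'$. The three factors count the numbers of levels per item, their values, and their assignment to classes.

Write a uniform $\boldsymbol\pi$ as $\mathbf g/\sum_m g_m$, with independent standard exponential variables $g_m$. By Chebyshev's inequality, $\sum_m g_m\le2M$ except with probability $1/M$.

Represent $\Pi$ by a matrix with $n/2$ orthonormal rows. By the Cauchy–Binet formula, one of its maximal minors has absolute value at least $2^{-M/2}$. Conditioning on the coordinates outside this minor shows that $\Pi\mathbf g$ has density at most $2^{M/2}$. Therefore

$$\Pr(\|\Pi\mathbf g\|\le8M\eta)\le2^{M/2}(16M\eta)^{n/2}.$$

Sum this bound over all rounded matrices to which Lemma 3 applies. Since $n\ge16d$, the sum is at most

$$e^{C'dM}\varepsilon^{n/8-d}\le e^{C'dM}\varepsilon^{n/16}$$

for an absolute constant $C'$. Since $n=M/2^s$, this is below $1/M$ for large $C$. Also, $\min_m\pi_m\ge M^{-3}$ except with probability $1/M$.

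Outside these three events, every rounded competitor within $3\varepsilon$ of $P$ has a level within $\eta$ of each true level. As $2\eta<\Delta$, these $d$ levels are distinct. They are thus all of its levels, and rounding has merged none.

*Step 2: the classes.* Replace each level by the nearby true level. The resulting model $(\mathbf c'',\boldsymbol\pi')$ has distribution within $3\varepsilon+2J\eta\le5J\eta$ of $P$.

Each $E_k^{-1}$ has norm at most $\sqrt2/\Delta$, and each $\mu_j$ has norm $\sqrt2$. Inverting the anchors and summing out the other items is therefore a map of norm at most $B$. It shows that the competitor's total weight on each anchor profile $\boldsymbol\alpha$ is within $5J\eta B<M^{-3}$ of $\pi_{\boldsymbol\alpha}$. Every profile is occupied, and hence by exactly one class.

For a non-anchor $j$, multiply by $r_j$ before applying the same map. This gives

$$|\pi'_{\boldsymbol\alpha}c''_{j,\boldsymbol\alpha}-\pi_{\boldsymbol\alpha}c_{j,\boldsymbol\alpha}|\le5J\eta B .$$

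By (9), it follows that $|c''_{j,\boldsymbol\alpha}-c_{j,\boldsymbol\alpha}|\le10J\eta BM^3<\Delta$. Both numbers are true levels of item $j$, so they are equal. ∎

### F. Proofs of the Supporting Lemmas

*Proof of Lemma 1.* Let $V$ be the subspace in question, and let $\xi\ne0$ be the value of $x_j$ on the block of $\gamma$. Take $\boldsymbol\pi\in V$ supported on this block, and choose $\mathbf a$ with $T\mathbf a+D_x\boldsymbol\pi=0$.

Differentiate the second identity in (5) in direction $x$, holding the map $\nu_{j,\gamma}$ fixed. Since $(\mathbf c_j-\gamma)\circ\boldsymbol\pi=0$, we get $\nu_{j,\gamma}D_x\boldsymbol\pi=\xi T_{-j}\boldsymbol\pi$. Hence

$$T_{-j}\{(\mathbf c_j-\gamma)\circ\mathbf a+\xi\boldsymbol\pi\}=0 .$$

On the block, the vector in braces equals $\xi\boldsymbol\pi$. So $\boldsymbol\pi$ is the restriction to the block of a vector in $\ker T_{-j}$. Thus $V$ meets a coordinate subspace of dimension $n_j(\gamma)$ in dimension at most $M-\operatorname{rank}T_{-j}$. Its codimension is at least $e_j(\gamma)$. ∎

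*Proof of Lemma 2.* Fix $M'$, the competitor's pattern, and which of its levels equal which true levels. There are countably many such choices. The new levels form a vector $z\in\mathbb R^{r'}$. By S2, the union of those spaces $U\cap U'(z)$ that have dimension less than $M-r'$ has dimension less than $M$. For almost every $\boldsymbol\pi$, the vector $T\boldsymbol\pi$ avoids all these unions. This proves the first claim.

The second claim adapts the familiar fact that an eigenvalue of high multiplicity survives a perturbation of low rank. Let $W=U\cap U'$ have dimension $M-h$, where $h\le r'$. Write $\mu=\mu_j$ and $\nu=\nu_{j,\gamma}$.

Because the competitor omits $\gamma$, its diagonal matrix in (5) is invertible, so $\mu U'=\nu U'$. For the true model, (5) gives $\dim\nu U\le M-n_j(\gamma)$. Therefore

$$\begin{aligned}\operatorname{rank}T_{-j}-h&\le\dim\mu W\le\dim\mu U'=\dim\nu U'\\&\le\dim\nu W+\dim U'-\dim W\le M'-n_j(\gamma)+h .\end{aligned}$$

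Rearranging gives $M'+2h\ge M+e_j(\gamma)$. ∎

*Proof of Lemma 3.* Let $\gamma$ be the missed level and $j$ its item. Inverting the anchors and summing out the other items shows that $\|T\mathbf a\|\ge\|\mathbf a\|/B$ for all $\mathbf a$.

There is also a set $I$ of $\operatorname{rank}T_{-j}$ classes such that $\|T_{-j}\mathbf a\|\ge\|\mathbf a\|/B$ for $\mathbf a$ supported on $I$. If $j$ is not an anchor, take all classes. If it is, discard one member of each pair of $j$-twins and invert the other anchors. This leaves mutually orthogonal groups of one or two probability vectors on the $J-K$ non-anchor items. The two vectors of a group differ by at least $\Delta$ on some item, so each group has smallest singular value at least $\Delta2^{-(J-K)/2}$. Multiplying by $(\Delta/\sqrt2)^{K-1}$ gives the bound.

Put $T'=T(\mathbf c')$ and define the quadratic form

$$\Phi(\mathbf a)=\min_{\mathbf a'}\{\varepsilon^{-2}\|T\mathbf a-T'\mathbf a'\|^2+\|\mathbf a'\|^2\}.$$

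The minimizer is $S\mathbf a$ for a linear map $S$. Let $W$ be spanned by the eigenvectors of $\Phi$ with eigenvalue at most $\eta^{-2}$, and let $h$ be its codimension. Since $\|T'\|\le\sqrt M\le B$, every $\mathbf a\in W$ satisfies

$$\|T\mathbf a-T'S\mathbf a\|\le\eta^3\|\mathbf a\|,\qquad \frac{\|\mathbf a\|}{2B^2}\le\|S\mathbf a\|\le\frac{\|\mathbf a\|}{\eta}.$$

We construct two subspaces of $\mathbb R^M$. The first consists of the vectors $\mathbf v=S\mathbf a$ with $\mathbf a\in W$ supported on $I$. Its dimension is at least $\operatorname{rank}T_{-j}-h$. Applying $\mu_j$ gives

$$\|T'_{-j}\mathbf v\|\ge(B^{-1}-\sqrt2\eta^3)\|\mathbf a\|\ge\frac{\eta}{2B}\|\mathbf v\| .$$

The second consists of the vectors $\mathbf v=(\mathbf c'_j-\gamma)\circ S\mathbf a$ with $\mathbf a\in W$ supported on the block of $\gamma$. Here $\|\mathbf v\|\ge\eta\|\mathbf a\|/(2B^2)$, so its dimension is at least $n_j(\gamma)-h$. The map $\nu_{j,\gamma}$ has norm at most one and annihilates $T\mathbf a$. Hence

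$$\|T'_{-j}\mathbf v\|\le\eta^3\|\mathbf a\|\le2B^2\eta^2\|\mathbf v\| .$$

By (9), $2B^2\eta^2<\eta/(2B)$, so the two subspaces meet only at zero. Their dimensions sum to at most $M$, which gives $2h\ge e_j(\gamma)\ge n$.

Let $\Pi$ project onto $n/2$ eigenvectors of $\Phi$ with eigenvalue above $\eta^{-2}$. The hypothesis on $\boldsymbol\pi$ and $\boldsymbol\pi'$ gives $\Phi(\boldsymbol\pi)\le10$, and so $\|\Pi\boldsymbol\pi\|\le\sqrt{10}\,\eta\le4\eta$. ∎
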